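# Space allocation for shared sketches: a short correctness proof by clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several stream queries share sketches, a fixed amount of memory must be divided among the sketches so that the average error is small. Dobra, Garofalakis, Gehrke and Rastogi proved that their max-flow algorithm `ComputeSpace` solves the continuous version of this problem. We give a short, self-contained proof of their theorem, for the same algorithm and with the same time bound. The proof rests on one inequality: when the algorithm deletes constraints, any allocation that obeys the remaining ones can be clipped so that it obeys the deleted ones too, with no extra memory and no extra error. The result holds for positive query weights and every convex, strictly decreasing error function, provided an optimum exists. As in the original analysis, the time bound leaves out a final single-constraint problem, which has a closed-form solution for the sketching error $1/t$.

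*Keywords:* Data streaming; Sketches; Space allocation; Maximum flow; Isotonic regression

## 1. Introduction

A stream processor that cannot store its input can still estimate join sizes from small random summaries called *sketches*. The squared error of an estimate is inversely proportional to the number of independent copies of the sketches behind it. A query combines several sketches, so its accuracy is limited by the one with the fewest copies. When queries share sketches, their claims on memory interact.

**Example 1.1.** Query $Q_1$ uses sketches $v_1,v_2$ and has weight 1. Query $Q_2$ uses sketches $v_2,v_3$ and has weight 8. Dividing 10 units of memory evenly gives a weighted error of $9/(10/3)=2.7$. Giving $2,4,4$ units to $v_1,v_2,v_3$ lowers it to $1/2+8/4=2.5$, although $Q_1$ now uses only half of $v_2$. The difficulty lies in deciding which sketches should limit which queries.

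Dobra et al. [1] showed that minimizing the average error with integer allocations is $\mathcal{NP}$-hard. Their main algorithmic result [1, Theorem 5] is that Algorithm `ComputeSpace` solves the continuous relaxation exactly. Their rounding guarantee and their sketch-sharing heuristic both build on this theorem, which is the one we reprove.

### 1.1. Prior work

The proof in [1] starts from the Karush–Kuhn–Tucker (KKT) conditions. It partitions the unknown optimum into equivalence classes, derives four properties of these classes, and recasts one of them as a flow condition. A four-step argument then identifies the sets marked by the algorithm with unions of classes.

Recursive splitting along minimum cuts is older than [1]. Maxwell and Muckstadt [2] used it for reorder intervals, and Jackson et al. [3] added a capacity constraint, which gives a close relative of the present problem with error $1/t$. The method also appears in isotonic regression [4–6], optimization over polymatroids [7,8], market equilibria [9] and structured sparsity [10]. The fact that one partition serves a whole family of convex objectives goes back at least to Barlow and Brunk [11].

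The simplest earlier analysis that we know is that of Spouge et al. [4] for least squares, extended to convex losses by Won and Jung [12]. It avoids the KKT conditions and has four parts [12, Lemma 1 and Theorems 1–3]:

1. Each level set of an optimum takes its best constant value.
2. Optima of two subproblems can be glued if a constant separates them.
3. An optimal cut produces such a separation.
4. A set with no improving cut has a constant optimum.

That analysis has no memory budget. To apply it here, one must also remove the budget with a multiplier and verify that the sets marked by `ComputeSpace` are optimal cuts.

Our tools are not new. Truncation at a threshold is a standard device, and Won and Jung apply it to subproblem optima to resolve ties. Eq. (5) below is the usual weak-duality calculation on the network of a closure problem [13]. What we have not found in earlier work is the way they are combined here: we truncate an *arbitrary* allocation, at a level chosen to preserve the budget, and bound the effect with the flow that the algorithm has already computed.

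### 1.2. Our contributions

- *A proof from one inequality.* A single clipping lemma does the work of Lemmas 2–4 of [1], or of the four parts above and the removal of the budget. It treats the calls that split a set and the calls that stop in the same way. The proof uses no structural description of an optimum and no multipliers for the sharing constraints. For correctness, the only fact it needs from flow theory is that a maximum flow has no augmenting path.
- *Weaker assumptions.* The problem is posed in [1] for convex, strictly decreasing error functions, but the analysis there also uses derivatives and strict convexity. Our main proof needs no derivatives, and a short separate argument removes strict convexity. Throughout, weights are positive, and optimality is asserted when an optimum exists.

We do not claim a new or faster algorithm.

## 2. Space allocation: problem formulation and algorithm

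### 2.1. Problem formulation

Let $\mathcal Q$ be the set of *queries*, with weights $W_Q>0$. Let $J$ be the set of *vertices* of the join graph, one for each sketch. We use the word *node* for both, and we join $v\in J$ to $Q\in\mathcal Q$ by an edge $(v,Q)$ if $Q$ uses $v$. Let $E$ be the set of these edges. Every query uses some sketch and every sketch serves some query, so no node is isolated. For a set $C$ of nodes, $V(C)$ denotes its set of vertices and $W(C)$ the total weight of its queries.

Fix the available memory $M>0$ and a convex, strictly decreasing function $\Phi:(0,\infty)\to\mathbb R$. An *allocation* $x$ assigns a positive real number to every node, with $\sum_{v\in J}x_v=M$. (In [1], $x_Q$ and $x_v$ are written $M_Q$ and $m_v$.) The allocation *respects* an edge $(v,Q)$ if $x_Q\le x_v$, and it is *feasible* if it respects all of $E$.

**Problem statement.** Find a feasible allocation that minimizes
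$$\operatorname{err}(x)=\sum_{Q\in\mathcal Q}W_Q\,\Phi(x_Q).\tag{1}$$

We call such an allocation an *optimum*. For some $\Phi$ there may be none, because the variables must be positive.

### 2.2. Algorithm `ComputeSpace`

The algorithm of [1] repeatedly deletes edges. A *call* on a connected component $C$ of the current graph (`SelectEdges` in [1]) has three steps.

1. *Flow.* Let $\rho=W(C)/|V(C)|$. Join a source to each vertex of $C$ with capacity $\rho$, and each query $Q$ of $C$ to a sink with capacity $W_Q$. Direct each edge $(v,Q)$ of $C$ from $v$ to $Q$, with infinite capacity. Compute a maximum flow $f$. (We have multiplied the capacities of [1] by $\rho$.) Let $r_u\ge0$ be the unused capacity of the source or sink arc at node $u$. The node is *unsaturated* if $r_u>0$.
2. *Marking.* Let $S_F$ be the set of nodes reachable from the unsaturated vertices, moving from $v$ to $Q$ along any edge and from $Q$ to $v$ along edges that carry flow. Let $S_B$ be the set of nodes reachable from the unsaturated queries, moving from $Q$ to $v$ along any edge and from $v$ to $Q$ along edges that carry flow.
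3. *Deletion.* Delete every edge $(v,Q)$ such that $Q\in S_F$ and $v\notin S_F$, or $v\in S_B$ and $Q\notin S_B$.

If the call deletes nothing, $C$ is declared a *block*. Calls are made on the undeclared components until every component is a block. Their order will not matter.

An allocation is *blockwise constant* if it takes a single value $z_B$ on each block $B$. The *final step* ignores the edges and returns a blockwise constant allocation of least error. That is, it solves
$$\min_{z>0}\ \sum_B W(B)\,\Phi(z_B)\quad\text{subject to}\quad\sum_B|V(B)|\,z_B=M.\tag{2}$$

For differentiable $\Phi$, a point satisfying the constraints solves (2) exactly when the gradient there is normal to the constraint hyperplane. This gives the equations $-W(B)\Phi'(z_B)=\lambda|V(B)|$, by which the step is specified in [1, Eqs. (12) and (13)]. For $\Phi(t)=1/t$, the solution is
$$z_B=\frac{M\sqrt{W(B)/|V(B)|}}{\sum_{B'}\sqrt{W(B')\,|V(B')|}}.\tag{3}$$

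## 3. Correctness of the algorithm

*A roadmap.* The final step drops the deleted constraints, and it forces equality within each block. We must show that neither change affects the answer. Lemma 3.1 records what the marking rules say about one call. Lemma 3.2 undoes one call without increasing the error. Theorem 3.3 follows by undoing all calls in reverse order.

### 3.1. Undoing one call

For a call on $C$, let $S_0=C\setminus(S_F\cup S_B)$. We refer to $S_F$, $S_0$ and $S_B$ as the *classes* of the call.

**Lemma 3.1.** *Every call has the following properties.*

(a) *The classes are disjoint, and an edge of $C$ is deleted exactly when its ends lie in different classes.*

(b) *A deleted edge $(v,Q)$ carries no flow and has $v\notin S_F$ and $Q\notin S_B$.*

(c) *If no edge is deleted, then $C=S_0$.*

(d) *No node becomes isolated.*

**Proof.** (a), (b) A node in $S_F\cap S_B$ would give an augmenting path. For any edge $(v,Q)$, the marking rules give $v\in S_F\Rightarrow Q\in S_F$ and $Q\in S_B\Rightarrow v\in S_B$. If the edge carries flow, they also give both converses. An edge is deleted exactly when one of the converses fails, and both claims follow.

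(c) Since $C$ is connected, it is a single class by (a). The source arcs and the sink arcs have the same total capacity $W(C)$. Hence $S_F$ and $S_B$ are both empty or both nonempty, and so both are empty.

(d) A saturated node has an edge that carries flow, and it keeps that edge by (b). An unsaturated node is a vertex in $S_F$ or a query in $S_B$, and it keeps all its edges by (b). □

By (d), every component contains a vertex and a query, so $\rho$ is always defined and positive. By (a), every component retains all the original edges between its nodes.

To *clip* an allocation $x$ at a level $a>0$ is to replace it by
$$y_u=\begin{cases}\min(x_u,a)&\text{if }u\in S_F,\\ a&\text{if }u\in S_0,\\ \max(x_u,a)&\text{if }u\in S_B,\\ x_u&\text{if }u\notin C.\end{cases}\tag{4}$$

**Lemma 3.2 (Clipping).** *Let $x$ be an allocation that respects the edges present after a call. For a suitable level $a$, the clipped vector $y$ is an allocation, respects the edges present before the call, and satisfies $\operatorname{err}(y)\le\operatorname{err}(x)$.*

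**Proof.** Put $\delta=y-x$, and let all sums range over $C$. The sum $\sum_v\delta_v$ is continuous in $a$. It is at most 0 for $a=\min_C x$ and at least 0 for $a=\max_C x$. Choose $a$ in between so that it vanishes. Then $y$ is an allocation.

Within a class, $y_u$ is a nondecreasing function of $x_u$, so $y$ respects the surviving edges. On a deleted edge, Lemma 3.1(b) gives $y_Q\le a\le y_v$.

Since $W_Q=r_Q+\sum_v f_{vQ}$ and $\rho=r_v+\sum_Q f_{vQ}$, we have
$$\begin{aligned}\sum_Q W_Q\delta_Q&=\sum_Q W_Q\delta_Q-\rho\sum_v\delta_v\\&=\sum_{(v,Q)}f_{vQ}(\delta_Q-\delta_v)+\sum_Q r_Q\delta_Q+\sum_v r_v(-\delta_v).\end{aligned}\tag{5}$$
Every term in the last line is nonnegative:

- An edge that carries flow survives, so its ends lie in one class and $x_Q\le x_v$. Within a class, $\delta_u$ is a nonincreasing function of $x_u$, so $\delta_Q\ge\delta_v$.
- An unsaturated query lies in $S_B$, where $\delta\ge0$.
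- An unsaturated vertex lies in $S_F$, where $\delta\le0$.

Let $g<0$ be the slope of a supporting line of $\Phi$ at $a$. Each coordinate either stays fixed or moves to $a$, so $\Phi(y_Q)-\Phi(x_Q)\le g\,\delta_Q$. Therefore
$$\operatorname{err}(y)-\operatorname{err}(x)\le g\sum_Q W_Q\delta_Q\le0.\tag{6}$$
□

### 3.2. Optimality and running time

We count arithmetic operations at unit cost. A maximum flow in a network with $n$ nodes can be computed in $O(n^3)$ such operations [14].

**Theorem 3.3** (Dobra et al. [1, Theorem 5]). *Let $\Phi$ be strictly convex and strictly decreasing.*

(a) *An optimum exists if and only if (2) has a solution. In that case the optimum is unique, and* `ComputeSpace` *returns it.*

(b) *The algorithm reaches its final step in $O(\min\{|\mathcal Q|,|J|\}\cdot(|\mathcal Q|+|J|)^3)$ operations.*

*For $\Phi(t)=1/t$, the optimum exists and the bound covers the final step as well.*

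**Proof.** We begin with (b). Each call either declares a block or splits its component, so the calls form a forest in which every internal node has at least two children. The leaves are the blocks. Each block contains a vertex and a query, so there are fewer than $2\min\{|\mathcal Q|,|J|\}$ calls. Each call costs one maximum flow and a constant number of graph searches.

For (a), let $x$ be an allocation that is feasible or blockwise constant. In either case, it respects the edges left at the end. Apply Lemma 3.2 to all the calls, from last to first, and denote the result by $\widehat x$. By Lemma 3.1(c), each block becomes constant when we undo the call that declared it. It stays constant, because at every earlier call it lies inside one class or outside $C$. Thus
$$\widehat x\text{ is both feasible and blockwise constant, and }\operatorname{err}(\widehat x)\le\operatorname{err}(x).\tag{7}$$

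By (7), the feasible allocations and the blockwise constant allocations have the same infimum of error. Moreover, if $x$ attains it in either family, then $\widehat x$ attains it in both. So an optimum exists exactly when (2) has a solution $z$. By strict convexity, (2) has at most one solution. Hence $z=\widehat z$, and the output $z$ is an optimum.

Any optimum $x$ agrees with $z$ on the queries, again by strict convexity. Each vertex has an edge to a query in its own block, so $x_v\ge z_v$ for all $v$, and the budget forces $x=z$. The last assertion of the theorem follows from (3). □

**Example 3.4.** In Example 1.1, the first call has $\rho=3$. It sends one unit from $v_1$ to $Q_1$, and three units from each of $v_2,v_3$ to $Q_2$. Thus $S_F=\{v_1,Q_1\}$ and $S_B=\{v_2,v_3,Q_2\}$. The edge $(v_2,Q_1)$ is deleted, and these two sets become the blocks.

The block values $(6,2)$ violate the deleted edge and have error $25/6$. Clipping at $a=10/3$ repairs the violation and lowers the error to $2.7$. Eq. (3) gives the block values $(2,4)$, which clipping at any $a\in[2,4]$ leaves unchanged.

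### 3.3. Dropping strict convexity

Theorem 3.3 already covers the setting analyzed in [1]. Without strict convexity, (2) may have several solutions, and in related algorithms a careless choice among ties can violate the constraints [12]. The equality case of (5) shows that this cannot happen here.

**Theorem 3.5.** *Let $\Phi$ be convex and strictly decreasing. An optimum exists if and only if (2) has a solution, and every solution of (2) is an optimum. The bound of Theorem 3.3(b) is unchanged.*

**Proof.** The time bound, the equality of the two infima and the existence claim were proved without strict convexity. It remains to show that every solution $z$ of (2) is feasible. Suppose not, and take the last call that deletes an edge $(v^*,Q^*)$ violated by $z$. Then $z$ respects all edges present after this call.

Assume first that $Q^*\in S_F$ and $v^*\notin S_F$. Clip $z$ as in (4), but apply the rule for $S_B$ to $S_0$ as well. The choice of $a$ and the proofs of (5) and (6) are unchanged. The result $y$ is blockwise constant, so its error is at least that of $z$. Since $g<0$, every term in the last line of (5) vanishes. Hence $\delta=0$ at unsaturated nodes, and $\delta_Q=\delta_v$ on edges that carry flow.

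On $S_F$, the condition $\delta_u=0$ means $z_u\le a$, so it also passes from a vertex to each adjacent query. By the marking rule, $\delta=0$ throughout $S_F$. Elsewhere $\delta\ge0$, so $\sum_v\delta_v=0$ gives $\delta_{v^*}=0$. Then $z_{Q^*}=y_{Q^*}\le a\le y_{v^*}=z_{v^*}$, a contradiction.

If instead $v^*\in S_B$ and $Q^*\notin S_B$, apply the rule for $S_F$ to $S_0$. Again all terms vanish. On $S_B$, the condition $\delta_u=0$ means $z_u\ge a$, so it passes from a query to each adjacent vertex and holds throughout $S_B$. Elsewhere $\delta\le0$, so $\sum_Q W_Q\delta_Q=0$ gives $\delta_{Q^*}=0$. The same contradiction follows. □

## 4. Concluding remarks

We proved that `ComputeSpace` solves the continuous space allocation problem for positive weights and convex, strictly decreasing error functions, whenever an optimum exists. The flow computed in each call certifies that the call can be undone at no cost, and so the optimum never has to be described in advance. Neither the blocks nor the clipping levels depend on $\Phi$, which enters the clipping lemma only through one supporting line. The rounding analysis of [1] starts from the allocation (3) and is unaffected. The hardness results of [1] are separate statements, which we have not revisited.
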